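\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,framed,hyperref}
\usepackage[margin=0.9in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\boxthm}[1]{\begin{framed}\begin{theorem}#1\end{theorem}\end{framed}}
\newcommand{\boxlem}[1]{\begin{framed}\begin{lemma}#1\end{lemma}\end{framed}}
\newcommand{\boxprop}[1]{\begin{framed}\begin{prop}#1\end{prop}\end{framed}}
\newcommand{\boxdef}[1]{\begin{framed}\begin{definition}#1\end{definition}\end{framed}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{The Leverage of Small Minorities in\\ Personalised Cultural Markets with Common Qualities}
\author{Claude}
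\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a trial-offer market, users sample items according to visibility and past popularity, and then buy according to quality. Zhu, Cheung and Xie showed that such a market converges to a unique interior equilibrium under personalised visibilities, provided that all users share the same item qualities and the same feedback exponent $r<1$. We ask how far an $\eps$-fraction of the users can move this equilibrium, and we answer the question for this class of markets up to constant factors. Over markets of all sizes, the largest shift of attention in total variation has order $\eps$ if $r<1/2$, order $\eps\log(1/\eps)/\log\log(1/\eps)$ if $r=1/2$, and order $\eps^{\gamma(r)}$ if $1/2<r<1$. The exponent $\gamma(r)\in(1/2,1)$ is determined by a maximisation in one variable; for instance, $\gamma(4/5)=5/6$. A predictable market can therefore give a small group arbitrarily large leverage. We also find the best Lipschitz constant for each rank of the visibility matrix. For a range of list lengths, we compute the exponent under random recommendation lists with equal qualities; it is about $0.8334$ for lists of twenty items at $r=4/5$. Finally, for qualities bounded away from zero, we extend the upper bound to adaptively timed fake purchases, losing at most a logarithmic factor.
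\end{abstract}

\section{Introduction}

Platforms for music, video and news show different items to different people, but the popularity counts that they display are shared. Each user therefore acts on all the others, including those with whom she has no item in common. A platform has several reasons to want this effect to be small. A few percent of its accounts may be bots, a fan club may stream one song all day, or the platform may itself be testing a new recommender on a small sample of users.

The trial-offer (T-O) market models this feedback \cite{Krumme,Maldonado}. A user tries an item with probability proportional to its visibility times the $r$-th power of its market share, and buys it with a probability called its quality. Zhu, Cheung and Xie \cite{ZCX} studied this market with many user types. When $r<1$ and the types differ only in their visibilities, they showed that the dynamic is stochastic mirror descent on a convex objective. The market shares then converge to a unique interior equilibrium, so early accidents are forgotten.

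That theorem concerns a fixed population. It leads to a second question about stability: \emph{if an $\eps$-fraction of the users is replaced, how much of the total attention can move?} We call the ratio of the shift to $\eps$ the \emph{leverage} of the minority. If the other users all have the same visibilities, the leverage is at most $1/(1-r)$. Since personalisation preserves convexity and uniqueness, one might expect it to preserve a bound of this kind. It does so exactly when $r<1/2$.

\subsection*{Our contributions}

All our results concern markets with fixed visibilities, in which the qualities and the exponent $r\in(0,1)$ are common to all types.

Our main result gives matching upper and lower bounds on the largest possible shift, for every $r$ (Theorem~\ref{thm:main}). For $r>1/2$ it is $\Theta(\eps^{\gamma(r)})$, where $\gamma(r)=1/(1+s)$ and $s\in(0,1)$ solves
\[
\max_{0\le z\le1}\ \frac{z^s-z}{1+z^{1+s}}=\sqrt{\frac{1-r}{r}} .
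\]
The mechanism is a chain of displacements. A promoted item takes attention from the items listed next to it. These lose popularity, so they also lose attention on other lists, where their neighbours gain, and so on. The relative changes decay along the chain, but the audience that they reach can grow faster. The large gains are necessarily indirect. Fans can add at most $\eps/(1-r)$ to the item that they consume, while they can add $\Omega(\eps^{\gamma(r)})$ to an item that they never try.

Three further results describe when this happens. First, we determine the exact worst-case leverage for each rank of the visibility matrix. It is bounded in the rank for $r<1/2$, linear for $r=1/2$ and exponential for $r>1/2$ (Theorem~\ref{thm:rank}). Second, unbounded leverage does not need a contrived market. Take $N$ items of equal quality and $N$ equally large types with random regular lists of length $k$. If $\sqrt{(1-r)/r}<1-2/k$, a sufficiently small fan club has leverage $N^{1-\gamma_k(r)}$ up to logarithmic factors, with an explicit $\gamma_k(r)<1$ (Theorem~\ref{thm:random}). Third, timing does not change the exponent. If qualities are bounded below, an adversary who watches the stochastic market and injects fake purchases at long-run rate $\eps$ moves the long-run market shares by $O((\eps\log(1/\eps))^{\gamma(r)})$ (Theorem~\ref{thm:adaptive}).

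Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results. Section~\ref{sec:analysis} presents the two lemmas on which they rest, and Section~\ref{sec:numbers} evaluates the exponents. The remaining proofs are in the appendices.

\subsection*{Related work}

The T-O model was fitted by Krumme et al.~\cite{Krumme} to the \textsc{MusicLab} experiment \cite{SDW}. Its convergence was studied in \cite{Maldonado} for one user type, in \cite{ZCX} for many types, and in \cite{ZCX2} with creators who adjust quality. Salganik and Watts \cite{SW} tested the effect of false popularity counts experimentally. Attacks on recommender systems and defences against them have a long history \cite{LR,RS}, and recent studies treat coordinated manipulation under popularity feedback \cite{FY,LSL}. We are not aware of earlier bounds on how the heterogeneous T-O equilibrium depends on the population.

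With unit qualities and $0$--$1$ visibilities, the market is a P\'olya urn with graph-based competition \cite{BBCL,HHKR}. The exponent $1/2$ is familiar there as the limit of contraction arguments. Couzini\'e and Hirsch \cite{CH} proved convergence on infinite graphs of bounded degree for exponents below $1/2$, and Qin \cite{Qin} recently reached all exponents below $1$. In their model each item is seen by exactly two types. A linear bound for $r<1/2$ is what such contraction arguments suggest, and our main interest is in what replaces it. Our equilibria are also price equilibria of Fisher markets with complementary CES utilities, for which see \cite{CCT}. Related questions for Fisher markets include continuity of equilibria under linear utilities \cite{MV} and tracking of moving equilibria \cite{CHN}.

We borrow several ideas. Deriving a sharp estimate from a pointwise inequality with a term that averages to zero follows Burkholder \cite{Burkholder}. The maximum displayed above is known as the numerical radius of the quarter-turn on the real plane $\ell^2_{1+s}$ \cite{MMP,Chiclana}, although we need no result about it. Concavity of $\tanh$ is also used in \cite{Qin} to compare two powers. Our walk counts in random graphs use the arguments of Broder and Shamir \cite{BS} and Lubetzky and Sly \cite{LS}.

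\section{Model: The Trial-Offer Market with Common Qualities}\label{sec:model}

\subsection{The Stochastic Market}

A \emph{market} consists of a finite set $\mathcal U$ of user types, a finite set $\mathcal I$ of items, a matrix of visibilities $v_{ij}\ge0$ with no zero row, qualities $q_j\in(0,1]$ and an exponent $r\in(0,1)$. Type $i$ \emph{sees} item $j$ if $v_{ij}>0$. A \emph{population} is a probability vector $w$ on $\mathcal U$.

Item $j$ has purchase count $d^t_j$ after round $t$, with $d_j^0\ge1$, and market share $\phi_j^t=d_j^t/\sum_l d_l^t$. In round $t$ a user arrives whose type $i$ is drawn from $w$. She tries item $j$ with probability proportional to $v_{ij}(\phi^{t-1}_j)^r$, and then buys it with probability $q_j$.

\subsection{Equilibrium Attention}

A trial-offer market equilibrium (TOME) is a vector of market shares that equals the distribution of the next purchase. It is convenient to describe it through the probability $x_j$ that item $j$ is tried, which we call its \emph{attention}. Put $\bar v_{ij}=v_{ij}q_j^r$ and
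\[
\pi_{ij}(x)=\frac{\bar v_{ij}x_j^r}{\sum_l\bar v_{il}x_l^r},\qquad Y^w_j(x)=\sum_{i:\,w_i>0}w_i\pi_{ij}(x).
\]
The TOME condition then reads
\begin{equation}\label{eq:fixed}
x=Y^w(x),\qquad \phi_j=q_jx_j/E,\qquad E=\sum_lq_lx_l ,
\end{equation}
where $E$ is the market efficiency.

Call an item \emph{visible} if a type of positive weight sees it. The equation $x=Y^w(x)$ has exactly one solution that is positive precisely on the visible items, and $\phi^t$ converges almost surely to the corresponding TOME \cite[Theorems 2.3 and 3.7]{ZCX}. We write $x(w)$ and $\phi(w)$ for these vectors. We also use unnormalised weights, for which $x(cw)=c\,x(w)$.

\subsection{Measuring the Influence of a Minority}

Write $\TV(x,x')=\frac12\|x-x'\|_1$.

\boxdef{The \emph{influence function} $\omega_r(\eps)$ is the supremum of $\TV(x(w),x(w'))$ over all markets with exponent $r$ and all populations $w,w'$ with $\TV(w,w')\le\eps$.}

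The numbers of types and items are unrestricted. The definition covers any change in what the platform shows to an $\eps$-fraction of its users. It also covers the following special case. A \emph{fan} of item $j$ is a type that sees only $j$. A \emph{campaign of size $\eps$} for $j$ scales $w$ by $1-\eps$ and gives weight $\eps$ to a new fan of $j$.

Attention controls the other quantities in \eqref{eq:fixed}. If $E\ge E'$, then $\phi_j-\phi'_j\le q_j(x_j-x'_j)/E$. Hence $\TV(\phi,\phi')\le\TV(x,x')/\min_jq_j$, and clearly $|E-E'|\le\TV(x,x')$. When all qualities are equal, $\phi=x$.

\subsection{Comparison with Fisher Markets}

Consider a Fisher market with unit supplies, budgets $w_i$ and CES utilities with a common elasticity of substitution $\sigma\in(0,1)$. At prices $x$, buyer $i$ spends the fraction $\pi_{ij}(x)$ of her budget on good $j$, for suitable $\bar v$ and $r=1-\sigma$. So $x(w)$ is the equilibrium price vector. Theorems~\ref{thm:main}, \ref{thm:rank} and \ref{thm:random} therefore also describe how far prices move when an $\eps$-fraction of the money changes hands.

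\section{Results}\label{sec:results}

\subsection{The influence function}

We begin with two situations in which leverage is bounded.

\boxprop{\label{prop:bounded}
(a) If $\TV(w,w')\le\eps$ and all types with $\min(w_i,w'_i)>0$ have the same visibilities, then $\TV(x(w),x(w'))\le\eps/(1-r)$.

\noindent(b) In any market, a campaign of size $\eps$ for item $j$ raises $x_j$ by at most $\eps/(1-r)$.}

For the general case, define
\begin{equation}\label{eq:M}
M(s)=\sup_{0<z\le1}\frac{z^s-z}{1+z^{1+s}}\quad(0\le s\le1),\qquad \mu=\min\Big\{1,\frac{1-r}{r}\Big\}.
\end{equation}
The function $M$ decreases continuously and strictly from $1$ to $0$ (Appendix~\ref{app:lemmas}). Let $s_r$ solve $M(s_r)^2=\mu$, and put $\gamma(r)=1/(1+s_r)$. Then $\gamma(r)=1$ for $r\le1/2$, and $\gamma$ decreases from $1$ to $1/2$ as $r$ goes from $1/2$ to $1$.

\boxthm{\label{thm:main}
Fix $r\in(0,1)$. As $\eps\to0$,
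\[
\omega_r(\eps)=\begin{cases}
(1-o(1))\,\dfrac{\eps}{1-2r}&\text{if }r<1/2,\\[8pt]
\Theta\Big(\dfrac{\eps\log(1/\eps)}{\log\log(1/\eps)}\Big)&\text{if }r=1/2,\\[8pt]
\Theta\big(\eps^{\gamma(r)}\big)&\text{if }r>1/2 .
\end{cases}
\]
For $r\ge1/2$ the lower bound is attained by a campaign in a market where each type sees at most two items. For $r>1/2$ the market can be chosen so that one item, which the fans never try, gains $\Omega(\eps^{\gamma(r)})$ attention. It can also be chosen so that efficiency falls by $\Omega(\eps^{\gamma(r)})$.}

The cases $r\ge1/2$ are proved in Appendix~\ref{app:main}. The case $r<1/2$ is proved in Appendix~\ref{app:rank}, together with Proposition~\ref{prop:bounded} and the next theorem.

\subsection{Exact leverage for visibilities of bounded rank}

\boxthm{\label{thm:rank}
Let $r\in(0,1)$ and let $R\ge2$ be an integer. The least $C$ such that $\TV(x(w),x(w'))\le C\,\TV(w,w')$ for all populations, in all markets with exponent $r$ and $\operatorname{rank}(v)\le R$, is
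\[
C=\frac1{1-r}\sum_{\ell=0}^{R-2}\Big(\frac r{1-r}\Big)^{\ell}.
\]
This constant is already best possible among markets with $R$ types and $R$ items.}

\subsection{Random recommendation lists}

The \emph{random $k$-list market} has $N$ types of weight $1/N$ and $N$ items of equal quality, labelled $0,\dots,N-1$. Its visibility matrix is the sum of $k$ independent uniform permutation matrices. Thus each type has a list of $k$ slots, each item fills $k$ slots, and equilibrium attention is uniform.

\boxthm{\label{thm:random}
Fix $r\in(0,1)$ and an integer $k\ge3$ with $\sqrt{(1-r)/r}<1-2/k$. Let $z$ be the positive root of $(k-1)z^2+k\sqrt\mu\,z=1$, and put
\[
\gamma_k(r)=\frac{\log(1/z)}{\log(k-1)}\in\Big(\frac12,1\Big).
\]
There are constants $c,C>0$ such that the following holds in the random $k$-list market, with probability tending to $1$ as $N\to\infty$. For every $0<\eps\le c/N$, the population $w'$ produced by a campaign of size $\eps$ for item $0$ satisfies
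\[
(\log N)^{-C}\le\frac{\TV(x(w),x(w'))}{\eps\,N^{1-\gamma_k(r)}}\le(\log N)^{C}.
\]}

At $\eps=c/N$ the shift is $\eps^{\gamma_k(r)+o(1)}$. The proof is in Appendix~\ref{app:random}.

\subsection{Adaptive fake purchases}

Suppose that after each round an adversary may add any number of fake purchases to any counts. She knows the market and its history, and she may randomise. Let $F_t$ be the number of fake purchases in the first $t$ rounds.

\boxthm{\label{thm:adaptive}
Let $r\in(0,1)$ and $0<\eps\le1/2$. Suppose that all items are visible, that $q_j\ge q_{\min}>0$ for all $j$, and that $\limsup_tF_t/t\le\eps$ almost surely. Then almost surely
\[
\limsup_{t\to\infty}\TV(\phi^t,\phi(w))\le C\,\big(\eps\log(1/\eps)\big)^{\gamma(r)},
\]
where $C$ depends only on $r$ and $q_{\min}$.}

The proof is in Appendix~\ref{app:adaptive}.

\paragraph{A Remark.} The adversary may save her budget and spend it in bursts, so $\phi^t$ need not converge. For $r>1/2$ the exponent in Theorem~\ref{thm:adaptive} is optimal. Indeed, with unit qualities she can imitate the fans of Theorem~\ref{thm:main}, and $\phi^t$ then converges to the equilibrium of the campaign.

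\section{Analysis}\label{sec:analysis}

The analysis has two ingredients. A change of variables turns the comparison of two attention vectors into a problem about weighted averages, with no error term. An inequality in two real variables then solves that problem.

\subsection{An Exact Change of Variables}

Fix a weight vector $w$, and discard the types of weight zero and the invisible items. Let $x^*=x(w)$ and $x^*_{ij}=w_i\pi_{ij}(x^*)$. For an arbitrary positive vector $x$, put
\[
\xi_j=x_j/x_j^*,\qquad Z_i=\sum_j\pi_{ij}(x^*)\,\xi_j^r .
\]
With $\tau(t)=(t-1)/(t+1)$, define
\begin{equation}\label{eq:vars}
U_j=\tau(\xi_j^r),\qquad W_j=\tau(\xi_j^{1-r}),\qquad m_i=\tau(Z_i),\qquad \nu_{ij}=\frac{x^*_{ij}}{(1-U_j)(1+m_i)} .
\end{equation}
Finally, let $\nu_j=\sum_i\nu_{ij}$ and $h(\xi)=(1+\xi^r)/(2(\xi+\xi^r))$. Note that $h\le1/2$ on $[1,\infty)$.

\boxlem{\label{lem:linear}
For every type $i$ and every item $j$,
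\begin{equation}\label{eq:balance}
\sum_l\nu_{il}(U_l-m_i)=0,\qquad \sum_{i'}\nu_{i'j}(W_j+m_{i'})=h(\xi_j)\big(x_j-Y^w_j(x)\big).
\end{equation}
Moreover, $\sum_l\nu_{il}=w_i/(1-m_i^2)$ and $\nu_j\ge x_j^*(1+\xi_j^r)/4$. The numbers $W_j$ and $U_j$ have the same sign, and $|W_j|\ge\mu|U_j|$.}

Let $g$ be any function with $u\,g(u)\ge0$, and let $\kappa$ be any function. Multiplying the two identities in \eqref{eq:balance} by $\kappa(m_i)$ and $g(U_j)$ and summing gives
\begin{equation}\label{eq:master}
\sum_jh(\xi_j)g(U_j)\big(x_j-Y_j^w(x)\big)\ \ge\ \sum_{i,j}\nu_{ij}\Big[g(U_j)(\mu U_j+m_i)-\kappa(m_i)(U_j-m_i)\Big].
\end{equation}

\subsection{A Sharp Pointwise Inequality}

Write $u^{[s]}=\sgn(u)|u|^s$.

\boxlem{\label{lem:pointwise}
Let $0<s<1$ and $M=M(s)$. For all real $u$ and $m$,
\[
\Lambda(u,m):=u^{[s]}(M^2u+m)-M^{1-s}m^{[s]}(u-m)\ \ge\ 0 .
\]
Equality holds exactly on the lines $u=m/(Mz)$ and $u=-zm/M$, where $z\in(0,1)$ attains the supremum in \eqref{eq:M}.}

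Both lemmas are proved in Appendix~\ref{app:lemmas}. Taking $g(u)=u^{[s]}$ and $\kappa(m)=M^{1-s}m^{[s]}$ in \eqref{eq:master}, we obtain
\begin{equation}\label{eq:power}
\sum_jh(\xi_j)U_j^{[s]}\big(x_j-Y_j^w(x)\big)\ \ge\ \big(\mu-M(s)^2\big)\sum_j\nu_j|U_j|^{1+s}.
\end{equation}
This also holds for $s=1$, because $u(\mu u+m)-m(u-m)=\mu u^2+m^2$.

\subsection{From the Inequality to the Influence Function}\label{sec:reduction}

Let $\TV(w,w')\le\eps<1$, and let $w^0=\min(w,w')$ be the common part of the two populations. We apply the notation above to $w^0$, keeping only the items visible under $w^0$. Thus $x^*=x(w^0)$ has total mass in $[1-\eps,1]$. Define the \emph{deficit} $D(x)=\sum_j(x_j^*-x_j)_+$. For probability vectors we have $\TV(x,x')=1-\sum_j\min(x_j,x'_j)$, so
\begin{equation}\label{eq:reduce}
\TV(x(w),x(w'))\le\eps+D(x(w))+D(x(w')).
\end{equation}
If $\xi_j\le1$, then $r(1-\xi_j)\le1-\xi_j^r\le2|U_j|$. Hence
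\begin{equation}\label{eq:deficit}
D(x)\le\frac2r\sum_jx_j^*|U_j|\le\frac8r\sum_j\nu_j|U_j| .
\end{equation}

Now let $x$ be $x(w)$ or $x(w')$. The vector $x-Y^{w^0}(x)$ is the attention paid by the minority, so it is nonnegative and has mass at most $\eps$. Consequently, \emph{the left side of \eqref{eq:master} is at most $\eps/2$ whenever $g\le1$ on $(-1,1)$.} By \eqref{eq:power}, the bound $\nu_j\ge x_j^*/4$ and H\"older's inequality,
\begin{equation}\label{eq:holder}
D(x)\le\frac2r\Big(\frac{2\eps}{\mu-M(s)^2}\Big)^{1/(1+s)}\qquad\text{for all }s\in(s_r,1].
\end{equation}

The quadratic choice $s=1$ gives $\omega_r(\eps)=O(\sqrt\eps)$, and shows that $x(w)$ is continuous in $w$. Letting $s$ approach $s_r$ gives every exponent below $\gamma(r)$. To reach $\gamma(r)$ itself, we truncate $g$ near zero. For the lower bound, we read Lemma~\ref{lem:linear} backwards and build a market whose pairs $(U_j,m_i)$ follow the equality lines of Lemma~\ref{lem:pointwise}.

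\section{Numerical observations}\label{sec:numbers}

Two values of $\gamma$ have a closed form. Substitute $z=t^{1/s}$ and $y=1/t-t$ in \eqref{eq:M}. For $s=1/5$ the ratio becomes $y/(y^2+1)$, so $M(1/5)^2=1/4$. For $s=1/3$ it becomes $y/(y^2+2)$, so $M(1/3)^2=1/8$. The table compares the resulting worst-case exponents with those of random lists. The entries are evaluations of our formulas, not simulation results.
\begin{center}
\begin{tabular}{c|c|ccc}
$r$&$\gamma(r)$&$\gamma_{10}(r)$&$\gamma_{20}(r)$&$\gamma_{50}(r)$\\\hline
$4/5$&$5/6$&$0.8452$&$0.8334$&$0.8452$\\
$8/9$&$3/4$&$0.7547$&$0.7518$&$0.7712$
\end{tabular}
\end{center}
The closeness has a simple cause. With $M=\sqrt\mu$, the equation in Theorem~\ref{thm:random} says that $k-1=(1-Mz)/(z(M+z))$. By \eqref{eq:M} this is at most $z^{-1-s_r}$, with equality when $z$ is a maximiser. So for $r>1/2$, $\gamma(r)$ is the minimum of $\gamma_k(r)$ over \emph{real} list lengths $k$.

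\section{Conclusion}

In personalised markets with common qualities, the equilibrium is unique and attracting for every $r<1$, but the leverage of a minority is uniformly bounded only for $r<1/2$. Above that value we determined the sharp power law, and showed that random lists can come close to it.

Several questions remain. We do not know whether the logarithm in Theorem~\ref{thm:adaptive} can be removed for $r>1/2$. We have not treated qualities or exponents that depend on the type, or rankings that change over time. It would also be useful to know how much personalisation a platform must give up in order to keep leverage below a given level.

\appendix

\section{The Basic Lemmas}\label{app:lemmas}

\subsection{Properties of $M$}

Clearly $M(0)=1$ and $M(1)=0$. For $0<s<1$ we have $0<M(s)<1$, and the supremum is attained in $(0,1)$. Continuity on $(0,1]$ follows by compactness, and continuity at $0$ follows by taking $z=s$. We show that
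\begin{equation}\label{eq:slope}
M(s)\ge\Big(1+\frac{s'-s}2\Big)M(s')\qquad\text{for }0\le s<s'<1,
\end{equation}
which gives strict monotonicity. Let $z$ be a maximiser for $s'$. Then
\[
z^s-z^{s'}\ge(s'-s)z^{s'}\log(1/z)\ge(s'-s)z^{s'}(1-z)\ge(s'-s)(z^{s'}-z)\ge(s'-s)M(s').
\]
On $[0,1]$ the map $y\mapsto(y-z)/(1+zy)$ has derivative $(1+z^2)/(1+zy)^2\ge1/2$. Comparing its values at $z^s$ and $z^{s'}$ gives \eqref{eq:slope}.

\subsection{Proof of Lemma~\ref{lem:linear}}

By definition, $\nu_{ij}=x_{ij}^*(1+\xi_j^r)(1+Z_i)/(4Z_i)$. We also have
\[
\tau(a)-\tau(b)=\frac{2(a-b)}{(1+a)(1+b)},\qquad\tau(a)+\tau(b)=\frac{2(ab-1)}{(1+a)(1+b)} .
\]
It follows that, for arbitrary positive values of $\xi_j$ and $Z_i$,
\begin{equation}\label{eq:termwise}
\nu_{ij}(U_j-m_i)=x^*_{ij}\,\frac{\xi_j^r-Z_i}{2Z_i},\qquad
\nu_{ij}(W_j+m_i)=h(\xi_j)\,x_{ij}^*\Big(\xi_j-\frac{\xi_j^r}{Z_i}\Big).
\end{equation}
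The first expression sums to zero over $j$ by the definition of $Z_i$. For the second, use $\sum_ix^*_{ij}=x^*_j$ and $w_i\pi_{ij}(x)=x^*_{ij}\xi_j^r/Z_i$. This proves \eqref{eq:balance}.

Next, $\sum_j\nu_{ij}=w_i(1+Z_i)^2/(4Z_i)=w_i/(1-m_i^2)$, and the bound on $\nu_j$ follows from $(1+Z_i)/Z_i\ge1$. Finally, $\tau(\xi^a)=\tanh(\frac a2\log\xi)$. The function $\tanh$ is odd and increasing, and it is concave on $[0,\infty)$. This gives the comparison of $W_j$ with $U_j$.\qed

\subsection{Proof of Lemma~\ref{lem:pointwise}}

The function $\Lambda$ is even and positively homogeneous of degree $1+s$. It is positive on the axes away from the origin. So it suffices to take $m=1$ and $u\ne0$. For $z>0$ put
\[
\psi(z)=z+M-z^s(1-Mz)=M(1+z^{1+s})-(z^s-z).
\]
By \eqref{eq:M}, $\psi\ge0$, and its zeros are exactly the maximisers, which lie in $(0,1)$. Substitution gives
\[
\Lambda\big(1/(Mz),1\big)=M^{-s}z^{-1-s}\psi(z),\qquad\Lambda(-z/M,1)=M^{-s}\psi(z).
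\]
These two formulas cover all $u\ne0$.\qed

\section{Proof of Theorem~\ref{thm:main} for $r\ge1/2$}\label{app:main}

For the upper bounds we use the setting of Section~\ref{sec:reduction}. By \eqref{eq:reduce}, it suffices to bound $D(x)$.

\subsection{Upper Bound for $r=1/2$}

For $0<s<1$ we have $M(s)\le\max_z(z^s-z)=(1-s)s^{s/(1-s)}\le s^s$. Since $1-e^{-2y}\ge y$ on $[0,1/e]$, it follows that $1-M(s)^2\ge s\log(1/s)$. Take $s=1/\log(1/\eps)$ in \eqref{eq:holder}, and note that $\eps^{1/(1+s)}\le\eps^{1-s}=e\eps$. For small $\eps$ this gives
\[
D(x)\le\frac{8e\,\eps}{s\log(1/s)}=\frac{8e\,\eps\log(1/\eps)}{\log\log(1/\eps)} .
\]

\subsection{Upper Bound for $r>1/2$}

Let $s=s_r$ and $M=M(s)$, so that $\mu=M^2$. For $\lambda>0$ define
\[
g(u)=\sgn(u)\big(|u|^s-\lambda^s\big)_+,\qquad\kappa(m)=M^{1-s}m^{[s]}-M\lambda^s\sgn(m).
\]
We claim that there are $c\in(0,1]$ and $K\ge1$, depending only on $r$, such that
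\begin{equation}\label{eq:endpoint}
g(u)(\mu u+m)-\kappa(m)(u-m)\ \ge\ c\lambda^s|u|-3K\lambda^{1+s}\,\one\{|m|\le K\lambda\}.
\end{equation}

Write $\varrho=|u|+|m|$. The left side of \eqref{eq:endpoint} equals $\Lambda+\lambda^s\Xi_\lambda$, where
\[
\Xi_\lambda(u,m)=M\sgn(m)(u-m)-\sgn(u)\min\{1,|u/\lambda|^s\}\,(\mu u+m).
\]
Thus $|\Xi_\lambda|\le2\varrho$. Let $\Xi$ be the same expression with the minimum replaced by $1$. It is even, positively homogeneous of degree one, and continuous off the axes. If $z$ is a maximiser in \eqref{eq:M}, then $z+M=z^s(1-Mz)<1-Mz$. Hence
\[
z\,\Xi\big(1/(Mz),1\big)=\Xi(-z/M,1)=(1-Mz)-(z+M)>0 .
\]
So the zeros of $\Lambda$ on $\{\varrho=1\}$ form a compact set that avoids the axes and on which $\Xi>0$. By compactness and homogeneity, there are a cone $\mathcal C$ and a constant $c\in(0,1]$ such that
\[
\Xi\ge c\varrho\ \text{ and }\ |u|\ge c\varrho\ \text{ in }\mathcal C,\qquad\Lambda\ge c\varrho^{1+s}\ \text{ outside }\mathcal C .
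\]
Choose $K\ge1/c$ with $cK^s\ge3$. There are three cases.
\begin{itemize}
\item If $\varrho\ge K\lambda$ and $(u,m)\in\mathcal C$, then $|u|\ge\lambda$. So $\Xi_\lambda=\Xi$ and $\Lambda+\lambda^s\Xi_\lambda\ge c\lambda^s\varrho$.
\item If $\varrho\ge K\lambda$ and $(u,m)\notin\mathcal C$, then $\Lambda+\lambda^s\Xi_\lambda\ge(c\varrho^s-2\lambda^s)\varrho\ge\lambda^s\varrho$.
\item If $\varrho<K\lambda$, then $\Lambda+\lambda^s\Xi_\lambda\ge-2\lambda^s\varrho\ge c\lambda^s\varrho-3K\lambda^{1+s}$.
\end{itemize}
This proves \eqref{eq:endpoint}.

Now take $\lambda=\eps^{\gamma(r)}$, so that $\lambda^{1+s}=\eps$, and let $\eps$ be small enough that $K\lambda\le1/2$. By Lemma~\ref{lem:linear}, a type with $|m_i|\le K\lambda$ has $\sum_j\nu_{ij}\le\frac43w_i^0$. Inserting \eqref{eq:endpoint} into \eqref{eq:master} therefore gives
\[
\frac\eps2\ \ge\ c\lambda^s\sum_j\nu_j|U_j|-4K\eps .
\]
Thus $\sum_j\nu_j|U_j|=O(\lambda)$, and \eqref{eq:deficit} yields $D(x)=O(\eps^{\gamma(r)})$.

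\subsection{Lower Bounds}

Let $L\ge3$ and $M=\sqrt\mu$. If $r>1/2$, let $z$ be a maximiser in \eqref{eq:M} for $s=s_r$. If $r=1/2$, let $z=1/L$. Put
\[
\beta=\frac{1-Mz}{z(M+z)}=\begin{cases}z^{-1-s_r}&\text{if }r>1/2,\\ L(L-1)/(L+1)&\text{if }r=1/2.\end{cases}
\]
All implicit constants below depend only on $r$.

\paragraph{Solving the balance equations.} There are items $0,\dots,L$ and types $1,\dots,L+1$. Type $i\le L$ will see items $i-1$ and $i$, and type $L+1$ will see only item $L$. For $\eta\in(0,1/2]$, set
\[
U_j=\eta(-z^2)^j,\qquad m_i=MzU_{i-1}\quad(i\le L),\qquad m_{L+1}=U_L .
\]
These values determine $\xi_j$, $W_j$ and $Z_i$ through \eqref{eq:vars}. Write $W_j=\mu_jU_j$. If $r=1/2$, then $\mu_j=1$, and we take $\eta=1/2$. If $r>1/2$, then $W_j=\tanh(\mu\operatorname{artanh}U_j)$, so $\mu\le\mu_j\le\mu+O(\eta^2z^{4j})$. In this case we fix $\eta$ so small that $\mu_j\le(\mu+M/z)/2$ for all $j$. In both cases $\mu_j<M/z$.

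Define positive numbers by $\nu_{1,0}=1$ and
\[
\nu_{j,j}=\beta\,\nu_{j,j-1}\ \ (1\le j\le L),\qquad
\nu_{j+1,j}=\frac{M/z-\mu_j}{\mu_j+Mz}\,\nu_{j,j}\ \ (1\le j<L),\qquad
\nu_{L+1,L}=\frac{M/z-\mu_L}{\mu_L+1}\,\nu_{L,L},
\]
and let all other $\nu_{ij}$ be zero. The choice of $\beta$ gives $\sum_j\nu_{ij}(U_j-m_i)=0$ for every type. Since $m_j=-(M/z)U_j$ for $1\le j\le L$, the other two recursions give $\sum_i\nu_{ij}(W_j+m_i)=0$ for every item $j\ge1$. For item $0$ this sum is $\eta(\mu_0+Mz)>0$.

\paragraph{Recovering a market.} Put
\[
x_{ij}^*=\nu_{ij}(1-U_j)(1+m_i),\qquad w_i=\sum_jx^*_{ij},\qquad x_j^*=\sum_ix_{ij}^*,\qquad\bar v_{ij}=x^*_{ij}/(x_j^*)^r .
\]
The qualities are arbitrary, and $v_{ij}=\bar v_{ij}q_j^{-r}$. Then $w_i\pi_{ij}(x^*)=x^*_{ij}$, so $x^*=x(w)$. The first identity in \eqref{eq:termwise} shows that $Z_i=\sum_j\pi_{ij}(x^*)\xi_j^r$. By Lemma~\ref{lem:linear}, the vector with entries $x_j=\xi_jx_j^*$ therefore satisfies
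\[
x=Y^w(x)+\delta e_0,\qquad\delta=\eta(\mu_0+Mz)/h(\xi_0)=\Theta(1),
\]
where $e_j$ denotes the $j$-th unit vector. So $x$ is the equilibrium attention after fans of item $0$ are added with weight $\delta$.

\paragraph{Sizes.} For $1\le j<L$, the ratio $\nu_{j+1,j}/\nu_{j,j}$ equals $\beta$ if $r=1/2$. If $r>1/2$, it equals $\beta(1+O(z^{4j}))$ and is bounded away from zero. In both cases $\nu_{L+1,L}/\nu_{L,L}=\Theta(\beta)$, and $\beta$ exceeds a constant larger than $1$. Therefore $x_j^*=\Theta(\beta^{2j})$, the total weight is $\Sigma_L=\Theta(\beta^{2L})$, and
\begin{equation}\label{eq:ladder}
(-1)^j(x_j-x_j^*)=\Theta\big((\beta z)^{2j}\big).
\end{equation}

Given a small $\eps$, take the largest even $L$ with $\Sigma_L\le\Sigma:=\delta(1-\eps)/\eps$. Add one new item and one type that sees only this item, so that the total weight without the fans is exactly $\Sigma$. After normalisation, the fans form a campaign of size $\eps$. It changes attention by
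\[
\frac{x}{\Sigma+\delta}-\frac{x^*}{\Sigma}=\frac\eps\delta\,(x-x^*)-\eps\,\frac{x^*}{\Sigma},
\]
and the last term has $\ell^1$ norm $\eps$.

If $r>1/2$, then $\beta^{2L}=\Theta(1/\eps)$ and $z=\beta^{-\gamma(r)}$. By \eqref{eq:ladder}, item $L$ gains $\Theta(z^{2L})-O(\eps)=\Theta(\eps^{\gamma(r)})$. If we take $L$ odd instead, item $L$ loses this amount. With $q_L=1$ and all other qualities equal to $1/2$, efficiency then falls by $\Theta(\eps^{\gamma(r)})$.

If $r=1/2$, then $(\beta z)^{2j}=((L-1)/(L+1))^{2j}=\Theta(1)$ for all $j\le L$, so the shift is $\Theta(\eps L)$. Since $\Sigma_L=\Theta(L^{2L})$, we have $L=\Theta(\log(1/\eps)/\log\log(1/\eps))$.\qed

\section{Markets with Bounded Leverage}\label{app:rank}

Put $\rho=r/(1-r)$. At $x=x(w)$, restricted to the visible items, let $\pi_i=(\pi_{ij}(x))_j$ and
\[
Q=\Big(\sum_iw_i\pi_i\pi_i^{\mathsf T}\Big)\diag(x)^{-1}.
\]
The matrix $Q$ is column-stochastic. Conjugation by $\diag(x)^{1/2}$ makes it symmetric and positive semidefinite, so its eigenvalues lie in $[0,1]$. The Jacobian of $Y^w$ at $x$ is $r(I-Q)$. By the implicit function theorem and uniqueness, along a segment of weight vectors with constant support we have
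\begin{equation}\label{eq:response}
\dot x=\frac1{1-r}(I+\rho Q)^{-1}f,\qquad f=\sum_i\dot w_i\pi_i .
\end{equation}
Since $x(w)$ is continuous (Section~\ref{sec:reduction}), bounds on $\dot x$ can be integrated up to the endpoints.

\subsection{Proof of Theorem~\ref{thm:rank}, and of Theorem~\ref{thm:main} for $r<1/2$}

Let $S_n=\sum_{\ell=0}^{n-1}\rho^\ell$. We claim that if $\mathcal H$ is a $Q$-invariant subspace of dimension at most $n$, then
\[
\|(I+\rho Q)^{-1}f\|_1\le S_n\|f\|_1\qquad\text{for all }f\in\mathcal H .
\]
This is trivial for $\mathcal H=\{0\}$. Otherwise let $\lambda\ge0$ be an eigenvalue of $Q$ on $\mathcal H$. The subspace $(\lambda I-Q)\mathcal H$ is invariant and has smaller dimension, and
\[
(1+\rho\lambda)(I+\rho Q)^{-1}f=f+\rho(I+\rho Q)^{-1}(\lambda I-Q)f .
\]
If $\|f\|_1=1$, then by induction the right side has norm at most
\[
1+\rho(1+\lambda)S_{n-1}=S_n+\rho\lambda S_{n-1}\le(1+\rho\lambda)S_n .
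\]
This proves the claim.

Along the open segment from $w$ to $w'$, let $\mathcal H$ consist of the vectors in the span of the $\pi_i$ whose coordinates sum to zero. It is $Q$-invariant and contains the vector $f$ of \eqref{eq:response}. Its dimension is at most $R-1$, because $(\pi_{ij})$ is obtained from a submatrix of $v$ by scaling rows and columns, and $\pi_i\notin\mathcal H$. Since $\|f\|_1\le\|w-w'\|_1$, integration gives the upper bound $S_{R-1}/(1-r)$.

For sharpness, put $n=R-1$ and take types and items $0,\dots,n$. Let $\pi_0=e_0$, let $\pi_i=(1-\eta)e_i+\eta e_{i-1}$ for $i\ge1$, and let $w_i$ be proportional to $\eta^{-2i}$. These data are realised at equilibrium by $x=\sum_iw_i\pi_i$ and $\bar v_{ij}=\pi_{ij}/x_j^r$. As $\eta\to0$, almost all the attention to an item $j<n$ comes from type $j+1$. Hence $Qe_j\to e_{j+1}$ for $j<n$, while $Qe_n\to e_n$. Move weight from type $1$ to type $0$ at unit speed. Then $f\to e_0-e_1$ and
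\[
(I+\rho Q)^{-1}f\ \to\ \sum_{\ell=0}^{n-1}(-\rho)^\ell(e_\ell-e_{\ell+1}).
\]
Every contribution to coordinate $j$ has sign $(-1)^j$, so the limit has norm $2S_n=S_n\|\dot w\|_1$. This proves Theorem~\ref{thm:rank}.

For $r<1/2$, the constants $S_n/(1-r)$ increase to $1/(1-2r)$. Thus $\omega_r(\eps)\le\eps/(1-2r)$, and the examples show that $\liminf_{\eps\to0}\omega_r(\eps)/\eps\ge S_n/(1-r)$ for every $n$.\qed

\subsection{Proof of Proposition~\ref{prop:bounded}}

(a) We may assume $\TV(w,w')=\eps<1$, and we use the setting of Section~\ref{sec:reduction}. All common types have $\pi_{ij}(x^*)=x_j^*/(1-\eps)$, so they share one value $Z$. Jensen's inequality gives $Z\le(1-\eps)^{-r}$. From $x_j\ge Y_j^{w^0}(x)=x_j^*\xi_j^r/Z$ we get $\xi_j\ge(1-\eps)^\rho$. Thus both $x(w)$ and $x(w')$ dominate $(1-\eps)^\rho x^*$. This vector has mass $(1-\eps)^{1/(1-r)}\ge1-\eps/(1-r)$.

(b) Start from the weights $(1-\eps)w$ and raise the weight of the fans from $0$ to $\eps$. Then $f=e_j$ in \eqref{eq:response}. Diagonal conjugation preserves diagonal entries, so the $(j,j)$ entry of $(I+\rho Q)^{-1}$ is at most $1$. Hence $\dot x_j\le1/(1-r)$.\qed

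\section{Random Lists}\label{app:random}

Constants in this section depend only on $r$ and $k$. Put $\beta=k-1$. The hypothesis of Theorem~\ref{thm:random} gives $\mu=(1-r)/r$ and $1/\beta<z<1/\sqrt\beta$.

\subsection{Counting Walks}

View $v$ as a $k$-regular bipartite multigraph, with each edge labelled by its permutation. A non-backtracking walk is specified by its first vertex and a word of labels in which consecutive letters differ. For $\ell\ge1$, let $B_\ell(j,j')$ count the non-backtracking walks of length $2\ell$ from item $j$ to item $j'$. Let $\ell_0=\lfloor\frac1{10}\log_\beta N\rfloor$, and let $L$ be the largest integer with $\beta^{2L}\le N/\log^4N$.

\boxlem{\label{lem:walks}
With probability tending to $1$, both of the following hold.

\noindent(i) For $1\le\ell\le\ell_0$, all entries of $B_\ell$ are at most $2$, and $B_\ell(0,0)=0$.

\noindent(ii) For $1\le\ell\le L+1$, all entries of $B_\ell$ are at most $(\log N)^{O(1)}$.}

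\begin{proof}
Starting from one item, reveal edges one at a time, each at a vertex already seen. Call a newly revealed edge a \emph{collision} if its other end has also been seen. After $t\le N/2$ edges, the next edge is a collision with conditional probability at most $2(t+1)/N$.

(i) The walks of length at most $2\ell_0$ from a given item use $O(N^{1/5})$ edges. Revealing them produces a collision with probability $O(N^{-3/5})$, and two collisions with probability $O(N^{-6/5})$. So with probability tending to $1$, the revealed graph is a tree for item $0$ and has at most one cycle for every item.

In such a graph, at most two non-backtracking walks of a given length join two given vertices. This is clear for a tree. With one cycle, the universal cover is a line with finite trees attached, and the walks correspond to the lifts of their endpoint. These lifts are translates of each other along the line, so at most two of them lie at a given distance from the start.

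(ii) Put $n=2L+2$ and $J=\lceil\log N\rceil$. Call a $J$-tuple of non-backtracking walks of length at most $n$ \emph{bad} if they start at the same item, end at the same vertex, and each uses an edge that the earlier ones do not. There are $\mathcal W=O(N/\log^4N)$ admissible words.

Fix the start and the $J$ words, and reveal edges as the walks traverse them. If the tuple is bad, then in each walk after the first, the last newly revealed edge is a collision. Indeed, either this edge ends the walk at the common endpoint, or the next step uses a different edge that is already revealed. So the expected number of bad tuples is at most
\[
N\,\mathcal W^J\Big(\frac{4Jn^2}{N}\Big)^{J-1}\le N^2\big(O(1/\log N)\big)^{J-1}\to0 .
\]

Suppose that no tuple is bad. By greedy selection, the union of all non-backtracking walks of length at most $n$ between two given items is covered by fewer than $J$ of them. It therefore has $O(\log^2N)$ vertices. Cut a walk of length $2\ell\le n$ into $O(1)$ pieces of fixed even lengths at most $2\ell_0$. There are $(\log N)^{O(1)}$ choices for the cut points, and by (i) there are at most two choices for each piece.
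\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

We work on the event of Lemma~\ref{lem:walks}.

\paragraph{Reduction to a linear system.} Give each type weight $1$, so that $x^*=\one$ and $Q=v^{\mathsf T}v/k^2=(B_1+kI)/k^2$. Add fans of item $0$ with weight $\delta\le\mu/4$, and let $x=\one+u$ be the new equilibrium. Inequality \eqref{eq:power} with $s=1$ gives $\frac\mu4\|U\|_2^2\le\delta\,h(\xi_0)U_0$. Hence $u_0\ge0$ and $\|U\|_2\le2\delta/\mu\le1/2$. So all $x_j$ lie in a fixed compact subset of $(0,\infty)$, and $\|u\|_2=O(\delta)$.

Each $\pi_i$ depends smoothly on at most $k$ coordinates, and each coordinate affects at most $k$ types. Taylor's theorem therefore gives $Y(\one+u)=\one+r(I-Q)u+\mathcal E$ with $\|\mathcal E\|_1=O(\|u\|_2^2)$. Thus
\begin{equation}\label{eq:Tu}
Tu=\frac{k^2}r(\delta e_0+\mathcal E),\qquad T:=k^2(\mu I+Q),\qquad\|\mathcal E\|_1=O(\delta^2).
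\end{equation}

\paragraph{Two matrix identities.} The matrices $A_n$ that count non-backtracking walks of length $n$ satisfy $A_1^2=A_2+kI$, and $A_1A_n=A_{n+1}+\beta A_{n-1}$ for $n\ge2$. In particular they commute. With the convention $B_0=(k/\beta)I$, it follows that
\[
B_\ell T=B_{\ell+1}+(2\beta+\mu k^2)B_\ell+\beta^2B_{\ell-1}\qquad(\ell\ge1).
\]
Put $\theta_1=\beta^2z^2>1$ and $\theta_2=z^{-2}$. Their product is $\beta^2$. Since $k\sqrt\mu=1/z-\beta z$, their sum is $2\beta+\mu k^2$. Let $(\theta,\theta')$ be either ordering of these two numbers, and put $C_\ell=B_{\ell+1}+\theta'B_\ell$. Then $B_\ell T=C_\ell+\theta C_{\ell-1}$, and telescoping gives
\begin{equation}\label{eq:telescope}
(-\theta)^{-L}C_L=H_\theta T+a_\theta I,\qquad H_\theta=I+\sum_{\ell=1}^L(-\theta)^{-\ell}B_\ell,\qquad a_\theta=\frac{k\theta'}{\beta}-k-\mu k^2 .
\end{equation}
The two constants are
\[
a_{\theta_1}=\frac{(1-\beta z^2)(1+\beta^2z^2)}{\beta z^2}>0,\qquad a_{\theta_2}=k(\beta z^2-1)-\mu k^2<0 .
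\]
For either ordering, the entries of $C_L$ are at most $(\log N)^{O(1)}$.

\paragraph{Lower bound.} Take $\theta=\theta_1$. The number $\theta_1^{-\ell_0}$ decays like a power of $N$. So by Lemma~\ref{lem:walks}, the entries of $H_\theta$ are $O(1)$ and $H_\theta(0,0)=1+o(1)$. Apply \eqref{eq:telescope} to $u$ and read coordinate $0$. By \eqref{eq:Tu} and $u_0\ge0$,
\[
(-\theta_1)^{-L}(C_Lu)_0\ \ge\ \frac{k^2}r\big((1-o(1))\delta-O(\delta^2)\big)\ \ge\ \delta,
\]
provided that $N$ is large and $\delta$ is below a small constant. Hence $\|u\|_1\ge\delta\,\theta_1^L(\log N)^{-O(1)}$.

\paragraph{Upper bound.} Take $\theta=\theta_2$. Then \eqref{eq:telescope} gives $a_\theta T^{-1}=(-\theta)^{-L}T^{-1}C_L-H_\theta$. The columns of $B_\ell$ sum to $k\beta^{2\ell-1}$, so the columns of $H_\theta$ have $\ell^1$ norm $O(\theta_1^L)$. The matrix $T$ is symmetric with eigenvalues at least $\mu k^2$, so
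\[
\|T^{-1}C_Le_j\|_1\le\frac{\sqrt N}{\mu k^2}\,\|C_Le_j\|_2\le N(\log N)^{O(1)} .
\]
Also $N\theta_2^{-L}=O(\theta_1^L\log^4N)$. Thus every column of $T^{-1}$ has $\ell^1$ norm at most $\theta_1^L(\log N)^{O(1)}$, and \eqref{eq:Tu} gives $\|u\|_1\le\delta\,\theta_1^L(\log N)^{O(1)}$.

Finally, $\theta_1^L=\Theta\big((N/\log^4N)^{1-\gamma_k(r)}\big)$. After normalisation, the campaign has size $\eps=\delta/(N+\delta)$ and changes attention by $\eps(u/\delta-\one/N)$. The theorem follows.\qed

\section{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

We use the martingale strong law \cite[Sections 12.13--12.14]{Williams}. It says that a square-integrable martingale $S_t$ converges almost surely on the event that its predictable variation $\langle S\rangle_t$ stays bounded, and that $S_t=o(\langle S\rangle_t)$ almost surely on the complementary event. All limits below hold almost surely.

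Let $x^*=x(w)$, $Y=Y^w$ and $X_j^t=d_j^t/(q_jt)$. Let $y^t=e_j/q_j$ if the genuine user of round $t$ buys item $j$, and let $y^t=0$ if she buys nothing. For $t\ge2$, the conditional mean of $y^t$ given the past is $Y(X^{t-1})$, and
\begin{equation}\label{eq:SA}
X^t=X^{t-1}+\frac1t\big(y^t-X^{t-1}\big)+\frac1t\,\delta^t,\qquad\delta^t\ge0,\qquad\|\delta^t\|_1\le\frac{F_t-F_{t-1}}{q_{\min}} .
\end{equation}

\paragraph{The process stays in a compact set.} The variables $\|y^t\|_1$ are bounded and have conditional mean $1$. Hence $\limsup_t\|X^t\|_1\le1+\eps/q_{\min}$.

Fix an item $j$. Since it is visible, the genuine user of round $t$ buys it with conditional probability at least $c(\phi_j^{t-1})^r$, for some $c>0$ that depends on the market. Let $\zeta_t\in[0,1]$ be the indicator of this purchase multiplied by $(d_j^{t-1})^{-r}$. Its conditional mean is at least $c(\sum_ld_l^{t-1})^{-r}=\Omega(t^{-r})$, and its conditional variance is at most its conditional mean. The strong law gives $\sum_{t'\le t}\zeta_{t'}=\Omega(t^{1-r})$. Round $t$ raises $d_j^{1-r}$ by at least $(1-r)2^{-r}\zeta_t$, so $d_j^t=\Omega(t)$. Thus $(X^t)$ stays in a random compact subset of the open positive orthant.

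\paragraph{A Lyapunov function.} Fix $s\in(s_r,1)$ and define
\[
V(x)=\sum_jx_j^*\,G(\xi_j),\qquad G(\xi)=\int_1^\xi h(a)\,\tau(a^r)^{[s]}\,da\ \ge0 .
\]
Then $V$ is continuously differentiable, and $\partial_jV=h(\xi_j)U_j^{[s]}\le1/2$ everywhere.

For $a\le1$ we have $1/2\le h(a)\le a^{-r}$ and $|\tau(a^r)|\ge r(1-a)/2$. We also have $1-a^{1-r}\le1-a\le(1-a^r)/r$ there. For $a\ge1$ we have $h(a)\le a^{r-1}$. Integration gives
\[
\frac r8(1-\xi_j)_+^{1+s}\ \le\ G(\xi_j)\ \le\ \frac{|U_j|^s\,|\xi_j^r-1|}{r(1-r)}=\frac{(1+\xi_j^r)|U_j|^{1+s}}{r(1-r)} .
\]
Combine the lower bound with Jensen's inequality, and the upper bound with \eqref{eq:power} and $\nu_j\ge x^*_j(1+\xi_j^r)/4$. We obtain
\begin{equation}\label{eq:lyap}
D(x)^{1+s}\le\frac8rV(x),\qquad\langle\nabla V(x),x-Y(x)\rangle\ge\alpha V(x),\qquad\alpha:=\frac{r(1-r)}4\big(\mu-M(s)^2\big)\in(0,1).
\end{equation}

\paragraph{The recursion.} Write $V_t=V(X^t)$. For the genuine step in \eqref{eq:SA}, use the uniform continuity of $\nabla V$ on compact sets. For the fake step, which may be large, use $\partial_jV\le1/2$. Together with \eqref{eq:lyap}, this gives
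\[
V_t\le\Big(1-\frac\alpha t\Big)V_{t-1}+\frac{a_t}t,\qquad
a_t=\big\langle\nabla V(X^{t-1}),\,y^t-Y(X^{t-1})\big\rangle+\frac{F_t-F_{t-1}}{2q_{\min}}+o(1).
\]
The first terms of the $a_t$ are martingale differences. Each is bounded because $X_j^{t-1}\ge1/t$, and their conditional variances are almost surely bounded in $t$. So the running mean $\bar a_t=\frac1t\sum_{t'=2}^ta_{t'}$ satisfies $\limsup_t\bar a_t\le A:=\eps/(2q_{\min})$.

The differences $P_t=V_t-\bar a_t$ obey
\[
P_t\le\Big(1-\frac\alpha t\Big)P_{t-1}+\frac{1-\alpha}t\,\bar a_{t-1}.
\]
Since $\sum_t1/t$ diverges, $\limsup_tP_t\le(1-\alpha)A/\alpha$. Therefore $\limsup_tV_t\le A/\alpha$.

\paragraph{Choice of $s$.} We may assume that $\eps$ is small, since otherwise the theorem holds by enlarging $C$. Take $s=s_r+1/\log(1/\eps)$. By \eqref{eq:slope}, $\mu-M(s)^2\ge\mu(s-s_r)/3$, so $A/\alpha=O(\eps\log(1/\eps))$. Also $1/(1+s)\ge\gamma(r)-1/\log(1/\eps)$. Hence \eqref{eq:lyap} gives
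\[
\limsup_tD(X^t)=O\big((\eps\log(1/\eps))^{\gamma(r)}\big),
\]
with a constant that depends only on $r$ and $q_{\min}$. To finish, note that $\|X^t-x^*\|_1=\|X^t\|_1-1+2D(X^t)$. The vectors $\phi^t$ and $\phi(w)$ are the normalisations of $(q_jX_j^t)_j$ and $(q_jx_j^*)_j$, so $\TV(\phi^t,\phi(w))\le\|X^t-x^*\|_1/q_{\min}$.\qed

\end{document}
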